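# What Is a Synthetic Anomaly Worth? Local Guarantees and a Sharp Exchange Rate for Neural Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural anomaly detectors can be trained on $n$ normal samples, $n^-$ real anomalies and $n'$ uniformly random synthetic anomalies. We ask how many real anomalies a synthetic one is worth. For ReLU networks drawn from a hinge-loss Gibbs posterior with a sparsity penalty, we first prove that **learning is local**. In every box of the clearly anomalous region in dimension $d$, the network accepts volume only $O(d\log n/n')$, however hard the problem is elsewhere. We then study the zero-margin model of Lau et al., with smoothness $r\le d$, and determine the network's worst-case error on real data up to logarithms. In this sense, **$n^-$ real anomalies are worth only $(n^-)^{d/(r+d)}$ synthetic ones**, even when the test anomalies are of the known type. With $n^{d/(r+d)}$ synthetic anomalies and no real ones, the network attains the minimax rate against all anomaly types at once. Without synthetic anomalies, it needs about $n$ real ones, under any class weighting.

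## 1 Introduction

In anomaly detection (AD), normal data are abundant and labeled anomalies are scarce. Lau et al. [1] supplement the labeled anomalies with uniform noise and train a ReLU classifier on all three samples. The noise is meant to cover anomaly types absent from training. Two of their findings suggest that it does more. It improves performance on five of seven *known* anomaly categories, and in their ablation a 0.1% admixture delivers most of the gain on unknown ones. How many real anomalies is a synthetic anomaly worth?

One might expect the answer to be "none", since synthetic anomalies are independent of the real data. At best, one might expect them to be inferior copies of samples from the test distribution. We show that **for a sparse network in the zero-margin model of [1], synthetic anomalies are polynomially more valuable than real ones** in the worst case.

The main difficulty is that a network shares its parameters across the whole domain. A network large enough to describe the normal region could also avoid the few synthetic points in some empty region while accepting the rest of that region. We prove that a typical well-fitting network does not do so.

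Our contributions are as follows.

- We bound the wrongly accepted volume in a region by the complexity of *that region*, with no dependence on the size of the trained network (Theorem 1).
- We derive error bounds for known and unknown anomalies (Theorem 2) and matching lower bounds (Theorem 3). Together they give the exchange rate and the optimal number of synthetic anomalies.
- We show that class reweighting cannot replace synthetic anomalies, and that exact penalized minimizers also reach the minimax rate once synthetic anomalies are added (Theorems 3 and 4).

## 2 Related Works

**Synthetic Anomalies.** Steinwart et al. [2] reduced AD to classification against a reference measure. Zhou et al. [3] and Lau et al. [1] proved rates for ReLU networks, measured on the training mixture and governed by the smallest sample size. Lee et al. [4] learn VC classes from positive examples and a dominating reference distribution, using an iterated procedure. Hanneke and Kpotufe [5] showed that source samples can be more useful than target samples in transfer learning. Our exchange rate is a phenomenon of this kind.

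**Local Guarantees.** Locality is built into classical rules such as the support estimator of Devroye and Wise [6], which is easily seen to attain the minimax exponent below. Our contribution concerns what trained networks do. Local rates are also known for Lipschitz least squares [7] and for tree and wavelet priors [8]. The bounds we know for sparse network posteriors, including those with hinge loss, are global [9, 10].

**Editing a Predictor.** The closest idea is due to Błasiok et al. [11]: a loss-minimizing network cannot be improved much by attaching a small network to it. Lattimore et al. [12] use a related editing argument for Solomonoff induction. Applied to training loss, editing controls only the local *training* error, and uniform convergence then charges for the whole network. Our new step removes this charge.

## 3 Formulating the Error on Real Anomalies

### 3.1 Background: Three Samples and the Zero-Margin Model

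Let $\mathcal X=[0,1]^d$, with the sup-norm and the uniform distribution $\mu$. We observe three independent i.i.d. samples:

- $T$, with $n$ normal points from a distribution $Q$ with density $h_1$;
- $T^-$, with $n^-$ known anomalies from a distribution $V$ with density $h_-$;
- $T'$, with $n'$ synthetic anomalies from $\mu$.

Throughout, $0\le n^-,n'\le n$. Pooling the samples gives the regression function of [1] with weights proportional to the sample sizes:
$$f_P=\frac{nh_1-\nu}{nh_1+\nu},\qquad \nu:=n^-h_-+n'.$$
A detector is described by the set $A$ that it accepts as normal. Its error on real data is
$$\operatorname{Err}(A):=Q(A^c)+V(A).$$
Its miss rate on an unknown anomaly distribution $U$ is $U(A)$.

Let $S$ be the support of $Q$, take $h_1=0$ off $S$, and put $\delta(x)=\operatorname{dist}(x,S)\le1$. The next definition is a uniform version of the setting of Proposition 1 in [1].

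**Definition 1 (Zero margin).** Fix $r,M>0$ and let $k=\lceil r\rceil-1$. The class $\mathcal Z$ consists of the pairs of densities with $h_1h_-=0$ whose derivatives of order at most $k$ are bounded by $M$, and whose derivatives of order $k$ are $(r-k)$-Hölder with constant $M$. Given $Q$, the class $\mathcal U$ consists of all distributions with density at most $M'\delta^r$, where $M'=d^rM$.

For a pair in $\mathcal Z$, the derivatives of $h_-$ up to order $k$ vanish on $\{h_1>0\}$, and hence on its closure $S$. Taylor's theorem gives $V\in\mathcal U$. Thus $\mathcal U$ contains every anomaly type compatible with the model.

### 3.2 Two Issues with Existing Guarantees

For $\alpha$-Hölder $f_P$ and noise exponent $q$, the excess risk bound of [1] has order
$$\min\{n,n^-,n'\}^{-\alpha(q+1)/(d+\alpha(q+2))} \tag{3.1}$$
up to logarithms.

**The first issue is the "blind spot" problem.** A bound on average error does not say where the error lies. All of it could sit far from the normal data, exactly where an unknown anomaly type is concentrated.

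**The second issue is the "smallest sample" problem.** Once $n'\ge n^-$, further synthetic anomalies do not improve (3.1). The bound therefore cannot describe one kind of anomaly substituting for the other.

## 4 Our Method: A Local Analysis of Sparse Networks

### 4.1 Overview of the Detector

We keep the loss, activation and output function of [1], and replace the sparsity budget by a penalty.

**Definition 2 (Networks).** Fix $L\ge2$ and $\tau\in(0,1]$. With $\sigma(t)=\max\{t,0\}$, let
$$F_\theta(x)=a\cdot\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big)+b.$$
All hidden layers have width $n^2$, and all parameters lie in $n^{-2}\mathbb Z\cap[-n^2,n^2]$. The *size* $|\theta|$ is the number of nonzero parameters. Let $\Theta=\{\theta:F_\theta\le1\text{ on }\mathcal X\}$, and put
$$f_\theta=\max\{-1,\min\{1,F_\theta/\tau\}\},\qquad p_\theta=\tfrac12(1+f_\theta),\qquad A_\theta=\{f_\theta>0\}.$$

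Half of the pooled hinge loss of $f_\theta$ equals
$$\mathcal L(\theta)=\sum_{x\in T}(1-p_\theta(x))+\sum_{x\in T^-\cup T'}p_\theta(x).$$

**Definition 3 (Detector).** Fix $\beta>0$ and let $\lambda=20\log n$. Draw $\hat\theta\in\Theta$ from the Gibbs posterior
$$\Pi(\theta)=Z^{-1}e^{-\Phi(\theta)},\qquad \Phi(\theta)=\beta\mathcal L(\theta)+\lambda|\theta|,$$
where $Z$ is the normalizing constant. Accept $\hat A=A_{\hat\theta}$.

Probabilities refer to both the data and this draw. Unless stated otherwise, $c,C>0$ depend only on $d,L,\beta,r,M$, and $n$ is sufficiently large in terms of these quantities.

### 4.2 Resolving Issue 1: The Blind Spot Problem

A *probe of size $v$* is a nonnegative network $g$ with the architecture and parameter grid of Definition 2, zero output bias, and $v$ nonzero parameters, where $1\le v\le n$. We do not require $g\le 1$. Probes describe regions and are used only in the analysis.

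**Theorem 1 (Locality).** There is a constant $C_\beta$, depending only on $\beta$, with the following property. Let $h_1,h_-$ be arbitrary densities, $n'\ge1$ and $n\ge C_\beta(d+L)$. With probability at least $1-1/n$, every probe $g$ with $f_P\le-\tanh\beta$ on $\{g\ge2\}$ satisfies
$$\mu(\hat A\cap\{g\ge2\})\le C_\beta\,\frac{v\log n+nQ(0<g<2)}{n'}, \tag{4.1}$$
where $v$ is its size. On the same event, every closed axis-parallel box $B$ on which $f_P\le-\tanh\beta$ and $h_1\le n$ satisfies
$$\mu(\hat A\cap B)\le C_\beta\,\frac{(d+L)\log n}{n'}. \tag{4.2}$$

The theorem assumes no smoothness, separability or noise condition. In particular, (4.2) holds for every box disjoint from $S$.

**Proof Sketch of Theorem 1.** We treat the posterior given the data outside a region as a prior for the data inside it. Subtracting the probe from a network makes it reject the region, at a small additional penalty. This lower bounds the normalizing constant *relative to* that of the outside posterior, so the complexity of the outside problem cancels. After Poissonization, the inside and outside data are independent. Appendix B gives the proof.

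**Corollary 1.** Suppose that $f_P$ has $\alpha$-Hölder norm at most $M$, $h_1\le n$ and $n'\ge1$. Fix $t>\tanh\beta$. With probability at least $1-1/n$, every distribution $U$ on $\{f_P\le-t\}$ with density at most $M$ satisfies $U(\hat A)\le C\log n/n'$, where $C$ also depends on $\alpha$ and $t$.

Under the smoothness assumption of [1], clearly anomalous distributions are therefore missed at a rate whose **exponent does not depend on the dimension**. For the same distributions, the excess risk bound yields only the rate (3.1).

### 4.3 Resolving Issue 2: The Smallest Sample Problem

Define the *effective number of anomalies*
$$m:=1+n'+(n^-)^{d/(r+d)}.$$

**Theorem 2 (Known and unknown anomalies).** Let $h_1$ be arbitrary and $V\in\mathcal U$. Then $\mathbb E\,Q(\hat A^c)\le Cm\log n/n$. If $r\le d$, then also
$$\mathbb E\,V(\hat A)\le Cm^{-r/d}\log^2n,\qquad 
\mathbb E\sup_{U\in\mathcal U}U(\hat A)\le C(1+n')^{-r/d}\log^2n.$$

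**Theorem 3 (Exchange rate).** Let $M$ be sufficiently large in terms of $r$ and $d$.

(a) If $r\le d$, then
$$c\Big(\frac{n'}n+(m\log n)^{-r/d}\Big)\le\sup_{\mathcal Z}\mathbb E\operatorname{Err}(\hat A)\le C\Big(\frac{n'}n+m^{-r/d}\Big)\log^2n.$$

(b) If $n'=0$, the lower bound in (a) persists when the training points receive arbitrary nonnegative weights. It also holds for every exact minimizer over $\Theta$ of such a weighted loss plus any positive multiple of $|\theta|$.

(c) For every $r>0$, every detector $A$ built from the three samples satisfies $\sup_{\mathcal Z}\mathbb E\operatorname{Err}(A)\ge cn^{-r/(r+d)}$.

Suppose $r\le d$, and ignore logarithms. The choice $n'\asymp n^{d/(r+d)}$ attains the minimax rate **even with $n^-=0$**, and it does so against all of $\mathcal U$ simultaneously. With $n'=0$, the error is of order $(n^-)^{-r/(r+d)}$, so the same accuracy requires $n^-\asymp n$.

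**Proof Sketch of Theorems 2 and 3.** Anomalies within distance $\ell$ of $S$ have mass $O(\ell^r)$. A cube of side $\ell$ next to $S$ receives at most about $n^-\ell^{r+d}$ real anomalies, but $n'\ell^d$ synthetic ones. Theorem 1, applied at each distance scale, turns the second count into an upper bound. Conversely, a network trained on few informative anomalies remains too small to describe a random checkerboard, even when the normal sample reveals it. See Appendices C and D.

### 4.4 Exact Minimizers and Higher Smoothness

Exact minimizers also attain the minimax rate, if we use more synthetic anomalies and give each a smaller weight.

**Theorem 4.** Let $r\le d$, $V\in\mathcal U$, $n'=n$ and $\rho=n^{-r/(r+d)}$. Let $\bar\theta$ be any minimizer over $\Theta$ of
$$\Phi_\rho(\theta)=\sum_{T}(1-p_\theta)+\sum_{T^-}p_\theta+\rho\sum_{T'}p_\theta+\lambda|\theta|.$$
Then
$$\mathbb E\Big[Q(A_{\bar\theta}^c)+\sup_{U\in\mathcal U}U(A_{\bar\theta})\Big]\le Cn^{-r/(r+d)}\log^2n.$$

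A pruning step, which uses only the trained network, covers every $r$ and gives a pointwise guarantee.

**Proposition 1.** Let $r>0$, $(h_1,h_-)\in\mathcal Z$ and $n'=\lceil n^{d/(r+d)}\rceil$. Let $\ell$ be the smallest dyadic side length with $\ell^d\ge\log^2n/n'$. Obtain $\tilde A$ from $\hat A$ by deleting every closed dyadic cube $B$ of side $\ell$ with $\mu(\hat A\cap B)\le\ell^d/\sqrt{\log n}$. With probability at least $1-1/n$, the detector $\tilde A$ rejects *every* point with $\delta(x)>\ell$. Moreover,
$$\mathbb E\Big[Q(\tilde A^c)+\sup_{U\in\mathcal U}U(\tilde A)\Big]\le Cn^{-r/(r+d)}(\log n)^{\max\{1,2r/d\}}.$$

## 5 Discussion

We report no new experiments, and compare the theory with the observations in [1].

**RQ1. Why can synthetic anomalies help on known anomalies?** Lau et al. point to the discontinuity of $f_P$ as the obstacle to learning in the zero-margin model. Theorem 2 with $n'=0$ shows that our network learns despite it. Its rate is limited by how rarely real anomalies fall near the boundary, and uniform points cover that area better.

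**RQ2. How many should be added?** Theorem 3(a) balances a benefit $m^{-r/d}$ against a contamination cost $n'/n$. The optimum is a vanishing fraction of $n$. This agrees qualitatively with the NSL-KDD ablation of [1], where the AUPR on DoS attacks rises from 0.345 to 0.744 with a 0.1% admixture, and only to 0.793 with a thousand times more.

**Limitations and Extensions.** Our estimators are penalized variants of the one in [1]. We give no efficient algorithm for them and make no claim about gradient descent. The exchange rate is a worst-case property of these networks, so synthetic anomalies need not help on every dataset. Outside Theorem 1, constants may be exponential in $d$. The exact exponent of the unpruned network for $r>d$ remains open.

## 6 Conclusion

Synthetic anomalies contain no information about real anomalies, but they make a sparse network use the information in its normal sample. This effect holds region by region, so it transfers to anomaly distributions quite unlike the uniform one. In the zero-margin model with $r\le d$, about $n^{d/(r+d)}$ synthetic anomalies do the work of $n$ real ones.

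# Appendix

## A Preliminary Lemmas

The architecture has $P\le(d+2L+1)n^4$ parameters, each with $2n^4$ nonzero values. If $n\ge2(d+2L+1)$, there are at most $n^{9k}$ parameter vectors of size $k$. Hence
$$\sum_{\theta\in\Theta}e^{-\lambda|\theta|/2}\le\sum_{k\ge0}n^{-k}\le2. \tag{A.1}$$
We repeatedly use $\mathbf 1_{A_\theta}\le2p_\theta$ and $\mathbf 1_{A_\theta^c}\le2(1-p_\theta)$. All boxes and cubes are closed.

**Lemma 1.** Let $\kappa=6d+L$. Every box $B\subseteq\mathcal X$ with sides at least $4/n^2$ has a probe $g_B$ of size at most $\kappa$ that vanishes outside $B$, and whose *core* $B^\circ:=\{g_B\ge2\}$ satisfies $\mu(B\setminus B^\circ)\le4d/n^2$. The core is obtained by moving each face of $B$ inward by at most $2/n^2$.

For any $J\le n+1$ such boxes, there is $\theta^*\in\Theta$ with $|\theta^*|\le1+\kappa J$ such that $p_{\theta^*}=0$ on the cores and $p_{\theta^*}=1$ outside the boxes.

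*Proof.* Move each face inward to the grid $n^{-2}\mathbb Z$, by a distance in $[n^{-2},2n^{-2})$. Call the result $\prod_i[y_i,z_i]$, and set
$$g_B(x)=2\sigma\Big(1-n^2\sum_i\big[\sigma(y_i-x_i)+\sigma(x_i-z_i)\big]\Big).$$
Each hidden layer after the second passes the value on with one weight. This uses at most $4d+(2d+1)+(L-2)+1=\kappa$ parameters. For the second claim, take $F_{\theta^*}=1-\sum_Bg_B$, which needs width at most $2dJ\le n^2$. ∎

The next lemma collects standard exponential-moment arguments; see [13].

**Lemma 2.** Let $\tilde\theta$ be any random element of $\Theta$.

(i) If random variables $\xi_\theta$ satisfy $\mathbb Ee^{\xi_\theta}\le1$ for all $\theta$, then $\mathbb E\xi_{\tilde\theta}\le\frac\lambda2\mathbb E|\tilde\theta|+\log2$.

(ii) If $X_1,\dots,X_k$ are i.i.d. with law $\Lambda$, and $\varphi_\theta:\mathcal X\to[0,1]$ are fixed functions, then
$$k\,\mathbb E\int\varphi_{\tilde\theta}\,d\Lambda\le2\,\mathbb E\sum_i\varphi_{\tilde\theta}(X_i)+\lambda\mathbb E|\tilde\theta|+2.$$

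(iii) For any data-dependent $\theta^*\in\Theta$, the Gibbs draw satisfies $\mathbb E\Phi(\hat\theta)\le2\,\mathbb E\Phi(\theta^*)+2$. This remains true for any nonnegative loss in place of $\mathcal L$.

*Proof.* For (i), (A.1) gives
$$\mathbb Ee^{\xi_{\tilde\theta}-\lambda|\tilde\theta|/2}\le\sum_\theta e^{-\lambda|\theta|/2}\,\mathbb Ee^{\xi_\theta}\le2.$$
Apply Jensen's inequality.

For (ii), use (i) with $\xi_\theta=\frac k2\int\varphi_\theta\,d\Lambda-\sum_i\varphi_\theta(X_i)$. This is allowed because $e^{-t}\le1-t/2$ on $[0,1]$.

For (iii), conditionally on the data, $\mathbb Ee^{\Phi(\hat\theta)/2}=Z^{-1}\sum_\theta e^{-\Phi(\theta)/2}\le2e^{\Phi(\theta^*)}$. Apply Jensen's inequality again. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $\Theta_0=\{\theta\in\Theta:|\theta|\le n^2/2\}$. Since $Z\ge e^{-\Phi(0)}\ge e^{-3\beta n/2}$, (A.1) gives
$$\Pi(\Theta\setminus\Theta_0)\le2e^{3\beta n/2}n^{-5n^2}\le\frac1{2n}. \tag{B.1}$$
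Fix a probe $g$ of size $v$ as in the theorem. Write $G=\{g\ge2\}$ and $H=\{0<g<2\}$.

**Step 1: Edit the network.** Call a hidden unit unused if its bias and all its incoming and outgoing weights vanish. For $\theta\in\Theta_0$, every layer has at least $n^2/2\ge v$ unused units. Copy the used units of the probe onto the first unused units of $\theta$, and negate the probe's outer weights. This gives $\theta^g\in\Theta$ with
$$F_{\theta^g}=F_\theta-g,\qquad|\theta^g|\le|\theta|+v.$$
Since $F_\theta\le1$ and $\tau\le1$,
$$p_{\theta^g}=0\text{ on }G,\qquad p_{\theta^g}\le p_\theta\text{ on }H,\qquad p_{\theta^g}=p_\theta\text{ elsewhere}. \tag{B.2}$$
We recover $\theta$ from $\theta^g$ by zeroing $v$ entries. The map $\theta\mapsto\theta^g$ is therefore at most $P^v\le n^{5v}$-to-one.

**Step 2: Compare with the outside posterior.** Let $N_G$ and $N_H$ count the normal training points in $G$ and $H$. Let $\mathcal L_{\rm out}$ be the part of $\mathcal L$ contributed by points outside $G$, and put
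$$I(\theta)=\sum_{(T^-\cup T')\cap G}p_\theta-\sum_{T\cap G}p_\theta.$$
By definition and by (B.2),
$$\mathcal L(\theta)=\mathcal L_{\rm out}(\theta)+N_G+I(\theta),\qquad 
\mathcal L(\theta^g)\le\mathcal L_{\rm out}(\theta)+N_G+N_H.$$
Define the probability distribution $\Pi_{\rm out}(\theta)=Z_{\rm out}^{-1}e^{-\beta\mathcal L_{\rm out}(\theta)-\lambda|\theta|}$ on $\Theta_0$. Step 1 gives
$$Z\ge n^{-5v}\sum_{\theta\in\Theta_0}e^{-\Phi(\theta^g)}\ge n^{-25v}e^{-\beta(N_G+N_H)}Z_{\rm out}.$$
Hence, for every dataset of any size and every $\theta\in\Theta_0$,
$$\Pi(\theta)\le n^{25v}e^{\beta N_H}\,\Pi_{\rm out}(\theta)\,e^{-\beta I(\theta)}. \tag{B.3}$$

**Step 3: Integrate out the inside data.** Temporarily replace the sample sizes by independent Poisson variables with means $n,n^-,n'$, keeping $\Theta$ and $\lambda$ unchanged. The data in $G$ are now independent of $(\Pi_{\rm out},N_H)$. For fixed $\theta$, the exponential formula for Poisson processes gives $\mathbb Ee^{-\beta I(\theta)}=e^{-\Delta(\theta)}$, where
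$$\Delta(\theta)=\int_G(1-e^{-\beta p_\theta})\big(\nu-e^{\beta p_\theta}nh_1\big)\,d\mu.$$
The condition $f_P\le-\tanh\beta$ means $nh_1\le e^{-2\beta}\nu$. Also, $1-e^{-\beta p}\ge(1-e^{-\beta})p$ for $p\in[0,1]$. Therefore
$$\Delta(\theta)\ge(1-e^{-\beta})^2\int_Gp_\theta\,\nu\,d\mu\ge\tfrac12(1-e^{-\beta})^2\,n'\mu(A_\theta\cap G). \tag{B.4}$$
Multiply (B.3) by $e^{\Delta(\theta)}$, sum over $\Theta_0$, and take expectations, first over the data in $G$. We obtain
$$\mathbb E\big[\mathbf 1\{\hat\theta\in\Theta_0\}e^{\Delta(\hat\theta)}\big]\le n^{25v}\,\mathbb Ee^{\beta N_H}=n^{25v}e^{(e^\beta-1)nQ(H)}. \tag{B.5}$$

**Step 4: Return to fixed sample sizes.** A Poisson variable with integer mean $k\ge1$ equals $k$ with probability at least $1/(e\sqrt k)$. Conditioning on the three sizes thus multiplies the bound (B.5) by at most $e^3n^{3/2}\le n^3$. By Markov's inequality, in the original experiment,
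$$\mathbb P\big(\hat\theta\in\Theta_0,\ \Delta(\hat\theta)>40v\log n+(e^\beta-1)nQ(H)\big)\le n^{-12v}.$$
There are at most $n^{9v}$ probes of size $v$, and $\sum_{v\ge1}n^{-3v}\le1/(2n)$. Together with (B.1) and (B.4), a union bound proves (4.1).

For (4.2), a box with a side shorter than $4/n^2$ has volume at most $4/n^2$. For any other box, apply (4.1) to $g_B$. Here $v\le\kappa$, $nQ(H)\le n^2\mu(B\setminus B^\circ)\le4d$, and $\mu(B\setminus B^\circ)\le4d/n'$. ∎

*Proof of Corollary 1.* Cover $\mathcal X$ by cubes on which $f_P$ oscillates by at most $t-\tanh\beta$. Their number is bounded in terms of $d,\alpha,M,t,\beta$. Every cube meeting $\{f_P\le-t\}$ satisfies (4.2). Sum these bounds and multiply by $M$. ∎

## C Proof of Theorem 2

**Step 1: A global bound.** Put $m_0=\max\{1,n^-\}^{d/(r+d)}$, and choose a dyadic $\ell$ with $\ell^{-d}\le m_0<(\ell/2)^{-d}$. Apply Lemma 1 to the dyadic cubes of side $\ell$ that are disjoint from $S$.

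The resulting $\theta^*$ has no loss on $T$. The function $p_{\theta^*}$ vanishes except on $\{\delta\le\ell\}$ and on a set of volume at most $4dm_0/n^2$. Since $h_-\le M'\delta^r\le M'$,
$$\mathbb E\sum_{T^-}p_{\theta^*}+\lambda|\theta^*|\le M'n^-\Big(\ell^r+\frac{4dm_0}{n^2}\Big)+\lambda(1+\kappa m_0)\le Cm_0\log n. \tag{C.1}$$
The loss on $T'$ is at most $n'$, so Lemma 2(iii) gives $\mathbb E\Phi(\hat\theta)\le Cm\log n$. Apply Lemma 2(ii) to $1-p_\theta$ on $T$ and to $p_\theta$ on $T^-$:
$$n\,\mathbb EQ(\hat A^c)+n^-\,\mathbb EV(\hat A)\le Cm\log n. \tag{C.2}$$
This proves the first claim.

**Step 2: Unknown anomalies.** The claim is trivial for $n'=0$, so let $n'\ge1$. For $j\ge1$, put
$$\mathcal X_j=\{2^{-j}<\delta\le2^{1-j}\}.$$
A dyadic cube of side $2^{-j}$ that meets $\mathcal X_j$ is disjoint from $S$, and there are at most $2^{jd}$ such cubes. On the event of Theorem 1, it follows that $\mu(\hat A\cap\mathcal X_j)\le C2^{jd}\log n/n'$ for all $j$.

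Let $j_0$ be the largest integer with $2^{j_0d}\le n'$. As $r\le d$, every $U\in\mathcal U$ satisfies
$$U(\hat A)\le M'2^{-j_0r}+\frac{C\log n}{n'}\sum_{j=1}^{j_0}2^{j(d-r)}\le C(n')^{-r/d}\log^2n.$$
The exceptional event adds at most $1/n$ to the expectation.

**Step 3: Known anomalies.** If $n'\ge m_0$, then $m\le3n'$ and Step 2 applies to $V$. Otherwise $m\le3m_0$. In that case the claim is trivial for $n^-=0$. For $n^-\ge1$, it follows from (C.2), because $m/n^-\le Cm^{-r/d}$. ∎

## D Proof of Theorem 3

The two cases in Step 3 above show that $m/n\le C(n'/n+m^{-r/d})$. The upper bound in (a) therefore follows from Theorem 2.

**Step 1: A checkerboard family.** Fix a $C^\infty$ probability density $\psi$ supported in $[1/4,3/4]^d$. For a cube $B=z+[0,\ell]^d$, let $\psi_B(x)=\ell^{-d}\psi((x-z)/\ell)$.

Take three distinct dyadic cubes $B_+,B_-,B_0$ of side $1/4$. For a dyadic $\ell\le1/4$, divide $B_0$ into $K=(4\ell)^{-d}$ cubes $B_1,\dots,B_K$. Put $\gamma=\ell^{r+d}$. For $\omega\in\{0,1\}^K$ with $|\omega|$ ones, define
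$$h_1=(1-\gamma|\omega|)\psi_{B_+}+\gamma\sum_{j=1}^K\omega_j\psi_{B_j},$$
$$h_-=\big(1-\gamma(K-|\omega|)\big)\psi_{B_-}+\gamma\sum_{j=1}^K(1-\omega_j)\psi_{B_j}.$$
The small bumps have disjoint supports and the form $\ell^r\psi((x-z)/\ell)$. These pairs therefore lie in $\mathcal Z$ once $M$ is large in terms of $r$ and $d$. Every detector satisfies
$$\operatorname{Err}(A)\ge\gamma\,\Sigma(A),\qquad\Sigma(A):=\sum_{j=1}^K\Big|\omega_j-\int_A\psi_{B_j}\,d\mu\Big|. \tag{D.1}$$
Let $\omega$ be uniformly random.

**Step 2: All detectors.** We use Assouad's argument. Choose the largest admissible $\ell$ with $2n\gamma\le1/2$. Flipping one $\omega_j$ changes the law of the data by at most $(n+n^-)\gamma\le1/2$ in total variation. Each summand of $\Sigma$ thus has expectation at least $1/4$. Hence
$$\mathbb E\operatorname{Err}(A)\ge\gamma K/4\ge cn^{-r/(r+d)},$$
which proves (c).

**Step 3: The trained network is small.** Now choose the smallest admissible $K\ge C_1m\log n$, with $C_1\ge1$ to be fixed. Then $\ell\le m^{-1/d}$. For large $n$ we also have $\ell\ge8/n^2$, so each $\psi_B$ is supported in the core of its cube.

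Let $N$ count the known anomalies in $B_0$. Then
$$\mathbb EN\le n^-\gamma K\le n^-m^{-r/d}\le m.$$
Apply Lemma 1 to $B_-$ and to those cubes among $B_1,\dots,B_K$ that contain a known anomaly. The resulting $\theta^*$ has zero loss on $T\cup T^-$ and size at most $1+\kappa(1+N)$. By Lemma 2(iii),
$$\lambda\,\mathbb E|\hat\theta|\le2\beta n'+2\lambda\,\mathbb E|\theta^*|+2\le C_2m\log n, \tag{D.2}$$
where $C_2$ does not depend on $C_1$.

If $n'=0$, then $\theta^*$ has zero loss under every weighting, so (D.2) still holds. Exact penalized minimizers then have size at most $|\theta^*|$, so they satisfy (D.2) as well.

**Step 4: Small networks cannot fit the checkerboard.** For fixed $\theta$, the summands of $\Sigma(A_\theta)$ are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's lemma gives $\mathbb Ee^{3K/8-\Sigma(A_\theta)}\le1$. By Lemma 2(i) and (D.2),
$$\mathbb E\Sigma(\hat A)\ge\tfrac38K-\tfrac12C_2m\log n-\log2\ge K/4$$
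once $C_1$ is large. By (D.1), the worst-case error is at least $\gamma K/4\ge c(m\log n)^{-r/d}$. This proves (b) and one term of the lower bound in (a).

**Step 5: Contamination.** For $n'\ge1$, take
$$h_-=\psi_{B_-},\qquad h_1=(1-t)\psi_{B_+}+t\psi_{B_0},\qquad t=\frac{e^{-2\beta}n'}{n\|\psi_{B_0}\|_\infty}.$$
On $B_0$ we have $h_1\le e^{-2\beta}n'/n$, so (4.2) applies and gives $\mathbb EQ(\hat A\cap B_0)\le C\log n/n$. Thus
$$\mathbb EQ(\hat A^c)\ge cn'/n-C\log n/n.$$
By (c), the worst-case error is also at least $C\log n/n$ for large $n$. Averaging these two bounds gives the term $n'/n$. ∎

## E Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Put $k=\rho n=n^{d/(r+d)}$, so that $k^{-r/d}=\rho$ and $m_0\le k$. Comparison with the network in (C.1) gives $\mathbb E\Phi_\rho(\bar\theta)\le Ck\log n$. Lemma 2(ii) then yields $\mathbb EQ(A_{\bar\theta}^c)\le C\rho\log n$.

Comparison with $\theta=0$ shows that $\bar\theta\in\Theta_0$. Let $B$ be a dyadic cube of volume at least $1/k$ that is disjoint from $S$. Almost surely it contains no normal training point. Editing $\bar\theta$ by $g_B$ cannot lower $\Phi_\rho$, so (B.2) implies
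$$\sum_{T'\cap B^\circ}p_{\bar\theta}\le\lambda\kappa/\rho.$$

Let $j_0$ be the largest integer with $2^{j_0d}\le k$. We split $\sum_{T'}p_{\bar\theta}\,\delta^r$ using the sets $\mathcal X_j$ and their covering cubes from Appendix C.

- Points with $\delta\le2^{-j_0}$ contribute at most $n2^{-j_0r}\le Ck$.
- For each $j\le j_0$, points of $\mathcal X_j$ in the cores contribute at most $2^r2^{j(d-r)}\lambda\kappa/\rho\le Ck\log n$.
- For each $j\le j_0$, the expected number of remaining points in $\mathcal X_j$ is at most $n\cdot2^{jd}\cdot4d/n^2\le4d$.

Lemma 2(ii), applied to $p_\theta\delta^r$ on $T'$, now gives $n\,\mathbb E\int p_{\bar\theta}\delta^r\,d\mu\le Ck\log^2n$. Finally, $U(A_{\bar\theta})\le2M'\int p_{\bar\theta}\delta^r\,d\mu$ for every $U\in\mathcal U$. ∎

*Proof of Proposition 1.* On the event of Theorem 1, every cube $B$ of side $\ell$ disjoint from $S$ has $\mu(\hat A\cap B)\le C\ell^d/\log n$. For large $n$, all such cubes are deleted. Hence $\tilde A\subseteq\{\delta\le\ell\}$, and $\sup_{U\in\mathcal U}U(\tilde A)\le M'\ell^r$.

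On any cube $B$ of side $\ell$, the density $h_1$ is within $M'\ell^r$ of a polynomial of degree less than $r$. The supremum and the mean absolute value are equivalent norms on these polynomials, with constants independent of the cube. Therefore
$$\ell^d\sup_Bh_1\le C\big(Q(B)+\ell^{r+d}\big).$$
For a deleted cube and large $n$, this gives $Q(\hat A\cap B)\le\frac12(Q(B)+\ell^{r+d})$. Equivalently,
$$Q(\hat A\cap B)\le Q(B\setminus\hat A)+\ell^{r+d}.$$
Summing over the deleted cubes yields $Q(\tilde A^c)\le2Q(\hat A^c)+\ell^r$. The result follows from (C.2), since $m\le3n'$ and $\ell^r\le C(\log^2n/n')^{r/d}$. ∎
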